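# On Tractable Computation of Moments of All Orders

Claude

*Autonomous unpublished manuscript*

## Abstract

The moments of a regressor under a distribution on its features describe how it behaves on uncertain inputs. Khosravi et al. (2019) computed the $k$-th moment of a regression circuit under a probabilistic circuit with the same vtree in $O(k^2s_ns_m)$ operations, where $s_n,s_m$ are the circuit sizes. We compute this moment to $b$ bits in time $\tilde O(\min\{k,b\}(b+B)s_ns_m+\log k)$, where $B$ bounds the bit length of the circuits' values. The dependence on the order thus becomes logarithmic at any given precision, and exact moments need only $\tilde O(k)s_ns_m$ operations. Under the Strong Exponential Time Hypothesis, none of the four factors of the time bound can be improved polynomially. We also construct one small weighted set of predictions that preserves the partial moments of every real order $\alpha\ge0$, about every threshold, up to relative error. Its guarantee improves exponentially with the order. At order zero, it gives a deterministic fully polynomial approximation scheme for the expected prediction of a logistic circuit.

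## 1 Introduction

A predictive model is often applied to inputs that are only partly known. Its output is then a random variable, whose distribution depends on a generative model of the features. Low moments give the location and spread of this distribution. High moments and partial moments describe its tails.

These quantities are hard to compute for most pairs of models. Khosravi et al. [1] found an expressive exception: a regression circuit and a probabilistic circuit that decompose the features in the same way. Their algorithm uses $O(k^2s_ns_m)$ operations, which to our knowledge is still the best published bound. It is exponential in the length of $k$ and covers only integer orders. For classifiers, they proposed a Taylor approximation with no error guarantee.

In this work, we show that a moment of high order costs no more than a moment whose order is comparable to the requested number of bits. The reason is that a high moment is, to exponential accuracy, a combination of low moments under two exponentially tilted distributions. We prove a matching conditional lower bound, which also holds for exact computation.

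We then treat all orders together. We compress the distribution of predictions to polynomially many points while preserving its partial moments of every order. The assumptions on the structure of the circuits are those of [1] throughout.

Finally, we apply this compression to classification with missing values. It gives a relative error guarantee, including on inputs where the Taylor approximation diverges.

## 2 Moments and partial moments of discriminative models

Let $\mathbf X$ be a set of $N$ Boolean variables, with assignments $\mathbf x$. For a distribution $p$ and a real function $g$, the *$k$-th moment* is

$$M_k(g,p)=\mathbb E_{\mathbf x\sim p}\big[g(\mathbf x)^k\big].$$

Let $G=\max\{|g(\mathbf x)|:p(\mathbf x)>0\}$. All moments of positive order vanish if $G=0$. Otherwise $M_k/G^k\in[-1,1]$. To compute $M_k$ *to $b$ bits* is to return $G$ and, if $G>0$, a number within $2^{-b}$ of this ratio. Some approximation is unavoidable when $k$ is given in binary, since the exact moment can have $\Omega(k)$ digits.

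The *partial moments* of real order $\alpha\ge0$ about a threshold $\tau$ are

$$\mathbb E\big[(g-\tau)_+^\alpha\big]\qquad\text{and}\qquad\mathbb E\big[(\tau-g)_+^\alpha\big].$$

Here $y_+^\alpha$ equals $y^\alpha$ for $y>0$ and equals $0$ for $y\le 0$. Order zero gives tail probabilities. For $\alpha>0$, the two partial moments add up to $\mathbb E|g-\tau|^\alpha$.

"Time" refers to a RAM with words of logarithmic length, so arithmetic on long numbers is charged for. The notation $\tilde O$ hides polylogarithmic factors.

## 3 Probabilistic and regression circuits

We recall the models of [1].

**Structure.** A *vtree* is a full binary tree whose leaves are the variables. Each gate of a circuit belongs to a vtree node and depends on the variables below that node. As in [1], circuits are smooth and structured decomposable, the root is an OR gate, and layers alternate. An AND gate has two OR children, one at each child of its vtree node. The children of an OR gate are AND gates at the same vtree node, or literals if that node is a leaf. We write $\mathbb 1_m(\mathbf x)$ for the Boolean value of node $m$.

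**Probabilistic circuits.** A PC has weights $\theta\ge0$ on the inputs of its OR gates. For a literal, an AND gate and an OR gate respectively,

$$p_n=\mathbb 1_n,\qquad p_n=p_{n_\mathsf L}\,p_{n_\mathsf R},\qquad p_n=\sum_{i\in\mathsf{ch}(n)}\theta_ip_i.$$

The weights need not be normalized. The root $n$ defines the distribution $p_n/Z$, where $Z=\sum_{\mathbf x}p_n(\mathbf x)>0$.

**Regression circuits.** An RC is *deterministic*: no assignment satisfies two children of an OR gate. It has real weights $\phi$, and in the same three cases

$$g_m=0,\qquad g_m=g_{m_\mathsf L}+g_{m_\mathsf R},\qquad g_m=\sum_{j\in\mathsf{ch}(m)}\mathbb 1_j\cdot(\phi_j+g_j).$$

A *logistic circuit* outputs $\sigma(g_m)$, where $\sigma(y)=1/(1+e^{-y})$.

**Bit length.** In bounds on time, all weights are integers. This covers fixed-point weights: scaling every $\theta$ by one constant preserves the distribution, and scaling every $\phi$ scales $g$. Let $B$ be the least positive integer such that $2^B$ is at least $N$, every $\theta$, every $2N|\phi|$, and the total mass of every PC node. For $\beta$-bit weights, $B=O(N(\beta+\log s_n))$, where $s_n$ is the number of PC edges. Every RC node satisfies $|g_m|\le2^B$.

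## 4 Computing moments of all orders for circuit pairs

Our main result is the following. All proofs are in the Supplement.

**Theorem 1.** *Let $n$ and $m$ be the roots of a PC and an RC that share a vtree and have $s_n$ and $s_m$ edges. Let $k\ge1$ be an integer.*

1. *For arbitrary real weights, $M_1,\dots,M_k$ can be computed exactly with $\tilde O(k)\,s_ns_m$ arithmetic operations.*
2. *For integer weights, $k$ in binary and any integer $b\ge1$, $M_k$ can be computed to $b$ bits deterministically in time*
$$\tilde O\big(\min\{k,b\}\,(b+B)\,s_ns_m+\log k\big).$$

Part 1 is the recursion of [1] combined with fast polynomial multiplication. The new algorithm is in part 2, and two choices of precision are of particular interest.

- **Relative error.** We have $\mathbb E|g|^k\ge2^{-B}G^k$, so $b+B$ bits give error at most $2^{-b}\,\mathbb E|g|^k$. This is a relative error whenever $k$ is even or $g$ has constant sign. The time is $\tilde O((b+B)^2s_ns_m+\log k)$.
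- **Exact value.** Since $ZM_k$ is an integer, $b=\lceil\log_2(ZG^k)\rceil+2$ bits determine $M_k$.

### 4.1 TM: Moments by exponential tilting

To a PC node $n$ and an RC node $m$ over the same variables, we attach the measure

$$\mu_{n,m}=\sum_{\mathbf x}p_n(\mathbf x)\,\mathbb 1_m(\mathbf x)\,\delta_{g_m(\mathbf x)},$$

where $\delta_y$ is a unit mass at $y$. The recursion of [1] holds for these measures, with $*$ denoting convolution.

**Proposition 1.** *For two literals, $\mu_{n,m}$ is $\delta_0$ if they agree and $0$ otherwise. For two AND gates and for two OR gates respectively,*

$$\mu_{n,m}=\mu_{n_\mathsf L,m_\mathsf L}*\mu_{n_\mathsf R,m_\mathsf R},\qquad \mu_{n,m}=\sum_{i\in\mathsf{ch}(n)}\sum_{j\in\mathsf{ch}(m)}\theta_i\,\delta_{\phi_j}*\mu_{i,j}.$$

This defines a graph on pairs $u=(n,m)$ with $O(s_ns_m)$ edges. Each edge $e$ leaving an OR pair carries weights $\theta_e$ and $\phi_e$. We delete edges with $\theta_e=0$, then pairs with zero measure, then pairs unreachable from the root. If $\mu$ is the measure of the root pair, the law of $g$ is

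$$\big(\mu+(Z-\mu(\mathbb R))\,\delta_0\big)/Z.\tag{1}$$

The measures can have exponentially many atoms. However, exponentials multiplied by low-degree polynomials are easy to integrate against them. The next proposition approximates a high power by such a function, with an error independent of $k$.

**Proposition 2.** *Let $1\le d\le k$. Define $C_0=1$, $C_1=0$ and $C_{j+1}=\frac jk(C_j-C_{j-1})$. For every $z\ge0$,*

$$\Big|\,(1-z/k)_+^k-\sum_{j=0}^dC_j\,e^{-z}\frac{z^j}{j!}\,\Big|\le3\cdot2^{-d/2}.$$

Let $y_u$ be the largest atom of $\mu_u$. One bottom-up pass with maxima and sums finds every $y_u$, and a second pass with minima then gives $G$. Suppose $G>0$. At the root only, we reset $y_u$ to $G$. For $(\kappa,\rho)=(1/G,0)$ or $(k/G,1)$, define

$$P_u(t)=\int\exp\big(\kappa(y_u-y)(t-\rho)\big)\,d\mu_u(y).$$

Then $P_u=1$ at a pair of literals, and $P_u$ is the product of the two child series at an AND pair. At an OR pair,

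$$P_u=\sum_{e=(u,v)}E_eP_v,\qquad E_e(t)=\theta_e\,e^{\lambda_e(t-\rho)},\qquad\lambda_e=\kappa(y_u-\phi_e-y_v)\ge0.\tag{2}$$

All coefficients are non-negative, which makes the recursion numerically stable. Write $P$ for the series at the root.

**Proposition 3.** *For either choice of $(\kappa,\rho)$ and integers $c,d\ge1$, the coefficients of $P/Z$ up to degree $d$ can be computed with total absolute error at most $2^{-c}$ in time $\tilde O(d(c+d+B)s_ns_m+\log k)$.*

> **Algorithm 1: TM$(n,m,k,b)$**
>
> 1. Build the pair graph and compute $Z$ and $G$. Stop if $G=0$. Set $d=\min\{k,2b+10\}$.
> 2. If $d=k$, use $(\kappa,\rho)=(1/G,0)$ and return $Z^{-1}\sum_{j=0}^k(-1)^j\frac{k!}{(k-j)!}\,[t^j]P$.
> 3. Otherwise use $(\kappa,\rho)=(k/G,1)$ and compute $R_+=Z^{-1}\sum_{j=0}^dC_j\,[t^j]P$.
> 4. Compute $R_-$ in the same way with every $\phi$ negated. Return $R_++(-1)^kR_-$.

For $k\le b$, the running time is the product of the order, the precision and the two circuit sizes. One might hope to make some of these costs additive. The Strong Exponential Time Hypothesis (SETH) rules this out. It asserts that for every $\delta>0$ there is a clause width for which satisfiability on $v$ variables cannot be decided in time $O(2^{(1-\delta)v})$.

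**Theorem 2.** *Let $K=\max\{k,b,B,s_n,s_m\}$, so that Theorem 1 gives time $\tilde O(K^4)$. Under SETH, for no $\delta>0$ can $M_k$ be computed to $b$ bits in time $O(K^{4-\delta})$. This holds even if both circuits are deterministic, the vtree is right-linear, $k\le b$, and $b$ bits determine $M_k$ exactly.*

The proof splits one Subset Sum equation into four congruences. The PC checks the first and the RC checks the second. The order of the moment is used to check the third, and the digits of the answer to check the fourth.

### 4.2 AM: All orders at once

TM handles one integer order per run. Our second algorithm builds a single summary from which moments of all orders can be read.

**Theorem 3.** *Let a PC and an RC with integer weights share a vtree. Let $d\ge0$ and $1/\eta\ge2$ be integers. In deterministic time $s_ns_m\,\eta^{-2}\,\mathrm{poly}(d,B,\log(1/\eta))$, one can compute a non-negative measure $\nu$ with $O((d+1)B/\eta)$ atoms such that*

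$$e^{-\varepsilon}\,\mathbb E[f(g)]\le\int f\,d\nu\le e^{\varepsilon}\,\mathbb E[f(g)]$$

*holds simultaneously for every real $\tau$ and*

1. *for $f(y)=(y-\tau)_+^\alpha$ and $f(y)=(\tau-y)_+^\alpha$ with any real $\alpha\ge0$, where $\varepsilon=6N\eta^{1+\min\{\lfloor\alpha\rfloor,d\}}$;*
2. *for $f(y)=(y-\tau)^k$ with any even $k\ge0$, where $\varepsilon=6N\eta^{d+1}$.*

For example, take $\eta=1/2$ and $d=b+\lceil\log_2N\rceil+3$. Then $O(dB)$ points preserve every even moment, and every partial moment of order at least $d$, with relative error $2^{-b}$.

We run Proposition 1 on explicit measures and compress after every OR pair. For $0\le j\le d$, let $\mathcal F_j$ consist of all functions $(y-\tau)_+^j$ and $(\tau-y)_+^j$. To $\mathcal F_d$ we also add all $(y-\tau)^k$ with even $k\le d$. Two measures are *$\varepsilon$-close on $\mathcal F_j$* if their integrals of each member agree within a factor $e^{\varepsilon}$.

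**Proposition 4.** *Let $\xi$ be a non-negative measure of mass at most $2^B$ on the integers in $[-2^B,2^B]$. Suppose its smallest and largest atoms have positive integer weights. There is a non-negative measure $\xi'$ on $O((d+1)B/\eta)$ of its atoms such that:*

- *$\xi'$ keeps both extreme atoms with their weights, and has no more mass than $\xi$;*
- *its weights are multiples of $2^{-w}$, for a fixed $w=O((d+1)\log(1/\eta)+\log B)$;*
- *it is $3\eta^{j+1}$-close to $\xi$ on $\mathcal F_j$, for every $j\le d$.*

The construction cuts the line wherever a partial moment of order zero or one has grown by a factor $1+\eta$. Inside each cell, it matches the moments up to order $d$. Controlling these two lowest orders turns out to control all the others.

> **Algorithm 2: AM$(u)$**, with cached calls
>
> 1. If $u$ is a pair of literals, return $\delta_0$.
> 2. If $u$ is an AND pair, return AM$(u_\mathsf L)*{}$AM$(u_\mathsf R)$.
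> 3. If $u$ is an OR pair, return the compression of $\sum_{e=(u,v)}\theta_e\,\delta_{\phi_e}*{}$AM$(v)$.

For a fixed integer order $j$, take $d=j$ and $1/\eta=\lceil(12N/\epsilon)^{1/(j+1)}\rceil$. This gives relative error $\epsilon\in(0,1)$ in time $\epsilon^{-2/(j+1)}$ times a polynomial in the input length and $\log(1/\epsilon)$. The exponent has the best possible order of magnitude.

**Theorem 4.** *Under SETH there is a constant $c>0$ such that, for every integer $j\ge0$, partial moments of order $j$ cannot be computed with relative error $\epsilon$ in time $\epsilon^{-c/(j+1)}$ times a polynomial in the input length and $\log(1/\epsilon)$. This holds even for uniform $p$ and linear $g$.*

### 4.3 Guaranteed approximations for classifiers

The exact expectation of a logistic circuit is NP-hard to compute, even with a shared vtree [1]. Theorem 3 gives a fully polynomial approximation scheme.

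**Corollary 1.** *Let $\gamma\ge0$ be monotone and let $0<\epsilon<1$. Then $\mathbb E[\gamma(g)]$ can be computed deterministically within a factor $1\pm\epsilon$ in time $s_ns_m\,\epsilon^{-2}\,\mathrm{poly}(N,B,\log(1/\epsilon))$, plus $O(NB/\epsilon)$ evaluations of $\gamma$ to relative error $\epsilon/8$.*

On a finite set, $\gamma$ is a non-negative combination of members of $\mathcal F_0$. It therefore suffices to take $d=0$ and $1/\eta=\lceil12N/\epsilon\rceil$. For a logistic circuit with fixed-point weights, $\gamma$ is a rescaled sigmoid, which can be evaluated in floating point in polynomial time.

## 5 The algorithms in action

This section gives two consequences of the theorems. We report no experiments.

**Missing values.** To condition on an observation of positive probability, set $\theta=0$ on every edge to a literal that contradicts it. This increases neither the circuit sizes nor $B$. All the guarantees therefore hold for conditional expectations, however unlikely the observation.

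**Classifiers with spread-out scores.** Suppose $g=8$ with probability $1/3$ and $g=-4$ otherwise. Then $M_1=0$ and $M_k\sim8^k/3$. The Taylor approximation of [1], expanded at the mean, is a partial sum of $\sum_k\sigma^{(k)}(0)M_k/k!$. This series diverges, because the Taylor series of $\sigma$ has radius $\pi<8$. Its first-order value is $1/2$, whereas $\mathbb E[\sigma(g)]\approx0.345$. Corollary 1 places no restriction on the spread of $g$.

## 6 Related Work

The pair recursion is due to Khosravi et al. [1]. Similar moment recursions are known for trellises [2]. Later work developed general rules for composing circuit operations [3, 4], and restructuring [5] lets some circuits with different vtrees be multiplied. These works broaden the tractable queries and structures, but do not improve the dependence on $k$. Restructuring can be applied before either of our algorithms.

Polynomial approximation of $y^k$ [6] would reduce the order to $O(\sqrt{kb})$, which is still exponential in $\log k$. Approximation rates independent of $k$ are known for rational functions [7]. Proposition 2 truncates the classical generating function of the Charlier polynomials. Theorem 2 builds on the Subset Sum bound of [8], and on the idea of checking Subset Sum with one automaton per modulus [9]. What we add there is the use of the order and the precision as two further moduli.

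The order-zero case of Theorem 3, and hence Corollary 1, carries over to circuits a technique from knapsack counting and sums of independent variables [10, 11, 12]. Local moment matching by Carathéodory's theorem appears in cubature [13] and in low-dimensional $\ell_p$ sketches [14]. Our contribution is a partition that makes this matching accurate in *relative* error, for both tails and all orders at once, so that it can be iterated through a circuit. Bhattacharyya et al. [15] also propagate small weighted sets through structured circuits. Theirs are randomized and preserve $\ell_1$ norms, in order to estimate total variation distance.

## 7 Conclusion

For circuit pairs sharing a vtree, the order of a moment affects its cost only until it reaches the requested precision. Under SETH, the resulting four-factor bound cannot be improved polynomially in the worst case. One small summary also preserves partial moments of all orders and gives guaranteed expected predictions for classifiers. We leave open the constant in the exponent of Theorem 4. We also leave open relative error for odd $k$ given in binary when the two tails nearly cancel.

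## References

[1] P. Khosravi, Y. Choi, Y. Liang, A. Vergari, G. Van den Broeck. On tractable computation of expected predictions. NeurIPS, 2019.

[2] A. Heim, V. Sidorenko, U. Sorger. Trellis computations. arXiv:0711.2873, 2007.

[3] A. Vergari, Y. Choi, A. Liu, S. Teso, G. Van den Broeck. A compositional atlas of tractable circuit operations. arXiv:2102.06137, 2021.

[4] B. Wang, D. Mauá, G. Van den Broeck, Y. Choi. A compositional atlas for algebraic circuits. NeurIPS, 2024.

[5] H. Zhang, B. Wang, M. Arenas, G. Van den Broeck. Restructuring tractable probabilistic circuits. AISTATS, 2025.

[6] D. Newman, T. Rivlin. Approximation of monomials by lower degree polynomials. Aequationes Mathematicae, 1976.

[7] Y. Nakatsukasa, L. Trefethen. Rational approximation of $x^n$. Proceedings of the AMS, 2018.

[8] A. Abboud, K. Bringmann, D. Hermelin, D. Shabtay. SETH-based lower bounds for Subset Sum and bicriteria path. SODA, 2019.

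[9] G. Karakostas, R. Lipton, A. Viglas. On the complexity of intersecting finite state automata and NL versus NP. Theoretical Computer Science, 2003.

[10] P. Gopalan, A. Klivans, R. Meka, D. Štefankovič, S. Vempala, E. Vigoda. An FPTAS for #Knapsack and related counting problems. FOCS, 2011.

[11] J. Li, T. Shi. A fully polynomial-time approximation scheme for approximating a sum of random variables. arXiv:1303.6071, 2013.

[12] P. Gawrychowski, L. Markin, O. Weimann. A faster FPTAS for #Knapsack. ICALP, 2018.

[13] C. Litterer, T. Lyons. High order recombination and an application to cubature on Wiener space. Annals of Applied Probability, 2012.

[14] Y. Li, H. Lin, D. Woodruff. The $\ell_p$-subspace sketch problem in small dimensions with applications to support vector machines. SODA, 2023.

[15] A. Bhattacharyya, G. Cormode, Y. Fu, K. Meel. Total variation distance estimation through domain reduction. arXiv:2609.18707, 2026.

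[16] D. Cantor, E. Kaltofen. On fast multiplication of polynomials over arbitrary algebras. Acta Informatica, 1991.

[17] R. Brent, P. Zimmermann. *Modern Computer Arithmetic*. Cambridge University Press, 2010.

# Supplement

## A Proofs

We use the following published results.

- **Fast arithmetic.** Polynomials of degree $d$ can be multiplied with $\tilde O(d)$ arithmetic operations [16], and in time $\tilde O(dw)$ if their coefficients are $w$-bit integers. Products, quotients, and exponentials of arguments of magnitude $O(w)$ can be computed to $w$ significant bits in time $\tilde O(w)$ [17].
- **Subset Sum [8].** Under SETH, for every $\delta>0$ there is $\delta'>0$ such that Subset Sum with $r$ positive integers and target $T$ cannot be solved in time $O(T^{1-\delta}2^{\delta'r})$.

### A.1 Proofs of Propositions 1 and 2

*Proposition 1.* The case of literals is immediate. Two AND gates split their variables in the same way. Across this split, $p_n$ and $\mathbb 1_m$ multiply and $g_m$ adds, which gives the convolution. For OR gates, determinism gives

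$$\mathbb 1_m(\mathbf x)\,\delta_{g_m(\mathbf x)}=\sum_j\mathbb 1_j(\mathbf x)\,\delta_{\phi_j+g_j(\mathbf x)}.$$

Multiply by $p_n(\mathbf x)=\sum_i\theta_ip_i(\mathbf x)$ and sum over $\mathbf x$. Equation (1) follows because $g=0$ on assignments that do not satisfy the root of the RC. ∎

*Proposition 2.* The entire function $h(z)=e^z(1-z/k)^k$ satisfies $h(0)=1$ and $(k-z)h'=-zh$. Comparing coefficients shows that $h(z)=\sum_{j\ge0}C_jz^j/j!$.

For complex $v$,

$$|1-v|^2=1-2\operatorname{Re}v+|v|^2\le e^{-2\operatorname{Re}v+|v|^2}.$$

Taking $v=z/k$ gives $|h(z)|\le e^{|z|^2/(2k)}$. By Cauchy's estimate, for every $R>0$,

$$|C_j|/j!\le R^{-j}e^{R^2/(2k)}.$$

At $z=0$ the error is zero. For $0<z\le k$, take $R=\sqrt2\,z$ to get

$$|C_j|\,e^{-z}z^j/j!\le2^{-j/2}e^{z^2/k-z}\le2^{-j/2}.$$

The omitted terms therefore sum to at most $2^{-d/2}/(\sqrt2-1)<3\cdot2^{-d/2}$.

For $z>k$, the target is zero and we bound the retained terms. Since $j\le d\le k$, we have $z^je^{-z}\le k^je^{-k}$. Taking $R=k$ bounds each term by $e^{-k/2}$. Their sum is at most $(d+1)e^{-d/2}$. This is below $3\cdot2^{-d/2}$, because $\max_{x\ge0}(x+1)(2/e)^{x/2}<2.8$. ∎

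### A.2 Proof of Proposition 3

**Magnitudes.** After the deletions, a translate of the support of each $\mu_u$ lies in the support of $\mu$. Hence $0\le y_u-y\le2G$ for every atom $y$ of $\mu_u$, including at the root. Each $\mu_u$ has positive integer mass. For both choices of $(\kappa,\rho)$, the number $W_u=P_u(1)$ therefore satisfies

$$1\le W_u\le e^2\mu_u(\mathbb R)\le e^22^B.$$

Also $E_e(1)\ge\theta_e\ge1$.

**Rounding.** Work modulo $t^{d+1}$. Let $\|\cdot\|$ be the sum of the absolute values of the coefficients, which is submultiplicative. Then $\|P_u\|\le W_u$ and $\|E_e\|\le E_e(1)$.

Replace each coefficient of $E_e$ by a non-negative multiple of $2^{-w-2}$ that underestimates it by at most $2^{-w}$. Evaluate the recursion exactly, except that the result at each OR pair is rounded down to multiples of $2^{-w}$. Each of these approximations has norm error at most $\zeta=(d+1)2^{-w}$. The computed series satisfy $0\le\tilde P_u\le P_u$ coefficientwise.

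Let $\epsilon_u=\|P_u-\tilde P_u\|/W_u$, which is zero at a pair of literals. At an AND pair, $W_u=W_{u_\mathsf L}W_{u_\mathsf R}$, so $\epsilon_u\le\epsilon_{u_\mathsf L}+\epsilon_{u_\mathsf R}$. At an OR pair, $W_u=\sum_eE_e(1)W_v$, so

$$\|P_u-\tilde P_u\|\le\zeta+\sum_{e=(u,v)}(\zeta+\epsilon_v)E_e(1)W_v\le\big(2\zeta+\max_v\epsilon_v\big)W_u.$$

By induction, each of the $2N-1$ vtree nodes contributes at most $2\zeta$. The error in $P/Z$ is thus at most $4e^2N\zeta$. Taking $w=c+O(\log(2Nd))$ makes it at most $2^{-c-1}$, which leaves room for the final division by $Z$.

**Time.** Put $H=B+d+w$. Compute $\kappa$ once to $O(H)$ significant bits, in time $\tilde O(H+\log k)$. The coefficients of $E_e$ are $\theta_ee^{-\rho\lambda_e}\lambda_e^j/j!$.

If $\rho=0$, then $\lambda_e\le2$. If $\rho=1$ and $\lambda_e\ge2H$, the inequality $\lambda^j/j!\le2^je^{\lambda/2}$ shows that all coefficients up to degree $d$ are at most $2^{-w}$, so zero is a valid approximation. A constant-factor estimate of $\lambda_e$ thus either lets us output zero or certifies $\lambda_e=O(H)$.

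When $\lambda_e=O(H)$, one exponential and $d$ successive multiplications by $\lambda_e/j$, with $O(H)$ significant bits, give each coefficient within $2^{-w-2}$. Subtracting $2^{-w-2}$, rounding down and clipping at zero gives the required underestimate.

Each edge of the pair graph then costs $O(1)$ operations on polynomials of degree $d$ with $O(H)$-bit coefficients. The total is $\tilde O(dHs_ns_m+\log k)$, and $H=O(c+d+B)$. ∎

### A.3 Proof of Theorem 1

*Part 1.* Apply the map $\xi\mapsto\int e^{ty}\,d\xi(y)\bmod t^{k+1}$ to Proposition 1. Convolutions become products, and $\delta_\phi$ becomes $e^{t\phi}$, whose coefficients take $O(k)$ operations. There are $O(s_ns_m)$ polynomial operations in all. By (1), $M_j$ is $j!/Z$ times the coefficient of $t^j$ at the root, for $1\le j\le k$.

*Part 2.* Step 1 of Algorithm 1 takes time $\tilde O(Bs_ns_m)$.

Suppose $d=k\le2b+10$. With $z=1-y/G$, we have $[t^j]P=\int z^j/j!\,d\mu$. The binomial expansion of $(1-z)^k$ shows that the expression in step 2 equals $M_k/G^k$. Its multipliers have magnitude at most $k!$. Apply Proposition 3 with $c=b+1+\lceil\log_2k!\rceil=\tilde O(b)$.

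Suppose instead that $d=2b+10<k$. With $z=k(1-y/G)\ge0$, we have

$$[t^j]P=\int e^{-z}\frac{z^j}{j!}\,d\mu,\qquad(1-z/k)_+^k=(y/G)_+^k.$$

By Proposition 2, $R_\pm$ is within $3\cdot2^{-b-5}$ of $\mathbb E[(\pm g/G)_+^k]$. Since $y^k=y_+^k+(-1)^k(-y)_+^k$, the total truncation error is below $2^{-b-2}$.

The recurrence gives $|C_j|\le2^j$ for $j\le d$. Proposition 3 with $c=b+d+3$ therefore adds at most $2^{-b-2}$ over the two runs. Errors in evaluating the recurrence grow by at most a constant factor per step, and the coefficients of $P/Z$ sum to at most one. Thus $O(b)$ bits suffice to compute the $C_j$ and the final sums with additional error at most $2^{-b-1}$.

In both cases $d=O(\min\{k,b\})$ and $c=\tilde O(b)$, which gives the stated time. ∎

### A.4 Proof of Theorem 2

Take a Subset Sum instance with items $a_1,\dots,a_r\le T$, and put $A(x)=\sum_ia_ix_i$. Let $Q=\lceil(rT)^{1/4}\rceil$. By Bertrand's postulate, there are primes $q_l\in(2^{l-1}Q,2^lQ]$ for $l=1,\dots,4$, and a sieve finds them. Define

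$$A_l(x)=\sum_i(a_i\bmod q_l)\,x_i.$$

Since $q_1q_2q_3q_4>rT\ge|A(x)-T|$, we have $A(x)=T$ exactly when $A_l(x)\equiv T\pmod{q_l}$ for all four $l$. Set $k=rq_3$, so that $0\le A_3(x)\le k$.

**Testing a congruence with one moment.** Let $\ell_0,\dots,\ell_k$ be the Lagrange polynomials for the nodes $0,\dots,k$. Let $f(z)=\sum_if_iz^i$ be the sum of the $\ell_y$ with $y\equiv T\pmod{q_3}$. On the nodes, $f$ is the indicator of this congruence. Define

$$\omega_y=\sum_{i=0}^kf_{k-i}\binom ki^{-1}[z^i]\ell_y(z).$$

The identities $\sum_yy^i\ell_y(z)=z^i$ give $\sum_y\omega_yy^i=f_{k-i}/\binom ki$. Consequently,

$$\sum_{y=0}^k\omega_y(z+y)^k=f(z).\tag{3}$$

Each polynomial $k!\,\ell_y=\pm\binom ky\prod_{i\ne y}(z-i)$ has integer coefficients of $O(k\log k)$ bits. Hence the numbers $(k!)^3\omega_y$ are integers of $O(k\log k)$ bits. We obtain all the $\ell_y$ by dividing $\prod_i(z-i)$ by each of its linear factors. Computing the $\omega_y$ thus takes $O(k^2)$ arithmetic operations, or time $\tilde O(k^3)$.

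Write $(k!)^3\omega_y=\pi_y^+-\pi_y^-$, with positive integers $\pi_y^\pm$ of $O(k\log k)$ bits.

**The circuits.** The right-linear vtree lists $X_1,\dots,X_r$, then a flag $S$, then the bits of a number $Y$. We build two PCs, one for each sign.

- While reading the $X_i$, a PC keeps one OR gate per level for each residue of the partial sum modulo $q_1$.
- The choice $X_i=1$ has weight $2^{(r+1)(a_i\bmod q_4)}$, and $X_i=0$ has weight $1$.
- The PC forces $S=1$ if the first congruence holds, and $S=0$ otherwise.
- It then enters a shared decision tree that gives weight $\pi_y^\pm$ to $Y=y$, for $0\le y\le k$.

The RC tracks residues modulo $q_2$ in the same way. It is satisfied exactly when the second congruence holds and $S=1$. (If that congruence has no solution, we answer no.) It adds $a_i\bmod q_3$ when $X_i=1$, and adds the place value of each set bit of $Y$. Thus $g=A_3(x)+Y$ when the RC is satisfied, and $g=0$ otherwise. All three circuits are deterministic.

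**Reading the answer.** Let $\mathcal S$ be the set of $x$ satisfying the first two congruences. The two PCs give

$$Z^\pm M_k^\pm=\sum_{x\in\mathcal S}2^{(r+1)A_4(x)}\sum_y\pi_y^\pm\,(A_3(x)+y)^k.$$

By (3),

$$\frac{Z^+M_k^+-Z^-M_k^-}{(k!)^3}=\sum_{\substack{x\in\mathcal S\\A_3(x)\equiv T\ (\mathrm{mod}\ q_3)}}2^{(r+1)A_4(x)}.$$

The sum has at most $2^r$ terms, so it produces no carries in base $2^{r+1}$. Adding the digits at positions congruent to $T$ modulo $q_4$ gives the number of Subset Sum solutions.

**Parameters.** We have $k,s_n,s_m=O(rQ)$, $B=O(r^2Q+k\log k)$ and $G\le2k$. The precision $b=B+\lceil k\log_2(2k)\rceil+2$ is at least $k$ and determines the moments exactly. Hence $K\le T^{1/4}\,\mathrm{poly}(r,\log T)$.

Apart from the two moment computations, the reduction takes time $T^{3/4}\,\mathrm{poly}(r,\log T)$. An $O(K^{4-\delta})$ algorithm, where we may assume $\delta\le1$, would solve Subset Sum in time $T^{1-\delta/4}\,\mathrm{poly}(r,\log T)$. This contradicts [8]. ∎

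### A.5 Proof of Proposition 4

**The partition.** Put $U(c)=\xi([c,\infty))$ and $V(c)=\int(y-c)_+\,d\xi$. Scan the atoms from right to left, calling the first one a *leader*. If $c$ is the latest leader, an atom $a$ becomes the next leader when

$$U(a)>(1+\eta)U(c)\quad\text{or}\quad V(a)>(1+\eta)V(c).$$

Every atom after the first satisfies $1\le U\le2^B$ and $1\le V\le2^{2B+1}$. The lower bounds hold because atoms are integers and the largest has weight at least one. Both functions are non-decreasing along the scan, so there are $O(B/\eta)$ leaders. Each leader forms a cell by itself, and each maximal run of other atoms forms a cell.

Let $I$ be such a run, with preceding leader $c$ and smallest atom $a$. Then $\xi(I)=U(a)-U(c)\le\eta U(c)$. Moreover,

$$(1+\eta)V(c)\ge V(a)\ge V(c)+(c-a)U(c),$$

so $\operatorname{diam}(I)\le\eta V(c)/U(c)$. For $\tau\in[\min I,\max I]$ and $j\ge1$, Jensen's inequality on $[c,\infty)$ gives

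$$U(c)\Big(\frac{V(c)}{U(c)}\Big)^j\le\int_{[c,\infty)}(y-c)^j\,d\xi\le\int(y-\tau)_+^j\,d\xi.$$

The outer inequality also holds for $j=0$, since $\tau<c$. Therefore, for all integers $j\ge0$,

$$\xi(I)\operatorname{diam}(I)^j\le\eta^{j+1}\int(y-\tau)_+^j\,d\xi.\tag{4}$$

Subcells of $I$ inherit this inequality. Construct the mirror-image partition and take the common refinement. It has $O(B/\eta)$ cells, and both extreme atoms are singletons. Every cell with more than one atom satisfies (4) and its mirror image.

**Matching moments.** In each cell, replace $\xi$ by a non-negative measure on at most $d+1$ of its atoms with the same moments of orders $0,\dots,d$. To do so, insert the atoms one at a time. Whenever $d+2$ are present, take a non-zero kernel vector of their $(d+1)\times(d+2)$ Vandermonde matrix. Its entries sum to zero, so one is positive. Subtract from the weights the largest multiple of this vector that keeps them non-negative. This removes an atom and preserves the moments. Call the resulting measure $\xi''$.

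Polynomials of degree at most $d$ have equal integrals under $\xi$ and $\xi''$ on every cell. For $j\le d$, the function $(y-\tau)_+^j$ agrees with such a polynomial on each cell, except possibly the one cell $I$ whose convex hull contains $\tau$. If $I$ is a singleton, it is unchanged. Otherwise, both integrals over $I$ lie in $[0,\xi(I)\operatorname{diam}(I)^j]$. By (4), the relative error of the whole integral is at most $\eta^{j+1}$. The function $(\tau-y)_+^j$ is handled symmetrically.

**Rounding.** Round each weight of $\xi''$ down to a multiple of $2^{-w}$, obtaining $\xi'$. There are $O((d+1)B/\eta)$ atoms, so a $w$ of the stated size removes mass at most $\eta^{d+1}$. The extreme atoms have integer weights and are unchanged.

Each $f\in\mathcal F_j$ is monotone or convex, so its maximum on the support occurs at an extreme atom. That atom has weight at least one, so this maximum is at most $\int f\,d\xi''$. Rounding thus loses at most a fraction $\eta^{d+1}$ of the integral.

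With $x=\eta^{j+1}\le1/2$, the two steps together change the integral by a factor in $[(1-x)^2,1+x]\subseteq[e^{-3x},e^{3x}]$. ∎

### A.6 Proof of Theorem 3

**Validity of the compressions.** Let $\nu_u$ be the output of AM$(u)$. We claim that $\nu_u$ is supported on atoms of $\mu_u$, has no more mass than $\mu_u$, and has the same extreme atoms with the same weights. Shifts, positive sums, convolutions and compressions all preserve these properties, so the claim follows by induction. The weights of $\mu_u$ are integers. Hence Proposition 4 applies at every OR pair.

**Integer orders.** Fix $j\le d$. Non-negative sums preserve $\varepsilon$-closeness on $\mathcal F_j$. So does convolution with any non-negative measure $\chi$, because $\mathcal F_j$ is closed under translation and

$$\int f\,d(\xi*\chi)=\int\Big(\int f(y+z)\,d\xi(y)\Big)\,d\chi(z).$$

Replacing one factor at a time shows that the errors add at an AND pair. At an OR pair, the error is at most the largest child error plus $3\eta^{j+1}$. Each vtree node contributes once, so the error at the root is at most $3(2N-1)\eta^{j+1}\le6N\eta^{j+1}$.

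Compute $Z$ and $\mu(\mathbb R)$ exactly by scalar passes. Define $\nu$ by adding $(Z-\mu(\mathbb R))\delta_0$ to the output at the root and dividing by $Z$. By (1), $\nu$ is $6N\eta^{j+1}$-close to the law of $g$ on $\mathcal F_j$.

**Real orders.** Let $j=\min\{\lfloor\alpha\rfloor,d\}$. If $\alpha=j$, we are done. If $\alpha>j$, the beta integral gives

$$(y-\tau)_+^\alpha=\frac{\Gamma(\alpha+1)}{\Gamma(\alpha-j)\,j!}\int_0^\infty s^{\alpha-j-1}\,(y-\tau-s)_+^j\,ds.$$

This is a non-negative mixture of members of $\mathcal F_j$, so it inherits their guarantee. Reflection handles the lower tail, which proves statement 1. In statement 2, even powers $k\le d$ belong to $\mathcal F_d$. For even $k>d$, add the two partial moments.

**Time.** A compressed measure has $J=O((d+1)B/\eta)$ atoms, with weights of $O(B+w)$ bits. Each edge of the pair graph contributes at most $J^2$ atoms to be merged, scanned and inserted. After each elimination, the surviving weights uniquely solve a Vandermonde system whose right-hand side consists of the moments of the atoms inserted so far. By Cramer's rule, these weights have $\mathrm{poly}(d,B,w)$ bits. Each atom therefore costs $\mathrm{poly}(d,B,w)$ time, and the total is $s_ns_mJ^2\,\mathrm{poly}(d,B,w)$. ∎

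### A.7 Proof of Theorem 4

Take a Subset Sum instance as in A.4. Let $p$ be uniform on $\{0,1\}^r$ and let $g=(j+1)(A(x)-T)$. Both have circuits of size $O(r)$ on a right-linear vtree. Define

$$\psi(y)=\sum_{i=0}^{j+1}(-1)^i\binom{j+1}{i}(y+1-i)_+^j.$$

For $y\le-1$ every term vanishes, and $\psi(0)=1$. For $y\ge j+1$, the sum is a difference of order $j+1$ of a polynomial of degree $j$, so it is zero. All values of $g$ are multiples of $j+1$. Hence $2^r\,\mathbb E[\psi(g)]$ is the number of Subset Sum solutions.

Each quantity $2^r\,\mathbb E[(g+1-i)_+^j]$ is an integer between $0$ and $H=2^r((j+1)rT+1)^j$. Relative error $\epsilon=1/(3H)$ therefore determines it. For fixed $j$,

$$\epsilon^{-c/(j+1)}=O\big(2^{cr}(rT)^c\big).$$

Let $\delta'$ be the constant that [8] gives for $\delta=1/2$, and put $c=\frac12\min\{\delta',1/2\}$. This does not depend on $j$. With $j+2$ calls to the supposed algorithm, we would solve Subset Sum in time $O(T^{1/2}2^{\delta'r})$, a contradiction. ∎
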